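# FaBP without Series Expansions: A Short Proof and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** If your friends each give you a faint hint about a stranger, may you simply add the hints up? Belief Propagation (BP) multiplies them instead. Yet the FaBP theorem of Koutra et al. says that, for two classes and near the half-point, BP is approximated by one sparse linear system. Their derivation uses odds ratios, logarithms and repeated Maclaurin expansions, spread over five lemmas.

We prove the theorem by subtracting two exact identities, one for an edge and one for a node. Both come from the fraction $(u+v)/(1+uv)$, and no calculus is needed. The proof applies to every BP fixed point on every finite simple graph, for every homophily factor $0<h<1$. It bounds the residual of the linear system by an explicit cubic in the size of the priors and messages. As a supplement, we show that under the spectral condition for FaBP's convergence, with the graph and $h$ fixed, the gap between BP and FaBP is at most cubic in the priors alone.

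**Keywords:** Belief Propagation, FaBP, linearization, guilt-by-association, error bounds

## 1 Introduction

Weak evidence nearly adds up. Start from even odds and take two independent hints, each of which alone would raise a probability to 51%. Together they raise it to 51.9992%. Koutra, Ke, Kang, Chau, Pao and Faloutsos [6] showed that a whole network behaves in a similar way: near the half-point, two-class BP can be replaced by a linear system, which they call FaBP. This is their main theorem, and it places BP next to Random Walk with Restarts and Semi-Supervised Learning.

The task behind that theorem is the following:

**Given:** a graph, a homophily factor, prior beliefs over two classes, and a fixed point of BP

**Show:** the final beliefs satisfy the FaBP system, up to terms that are negligible near the half-point

The usual approach is to linearize BP first and eliminate the messages afterwards. Is the linearization needed at all? How large are the discarded terms? Which quantities have to be small? Our answers are:

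- *Proof*: the messages can be eliminated *before* anything is approximated, because the beliefs at the two ends of an edge are fractions with the same denominator. A telescoping sum at each node does the rest.
- *Residual*: the same calculation shows that the discarded terms are of third order in the priors and messages. The homophily factor may be any fixed number in $(0,1)$.
- *Error*: the closeness of the messages to the half-point is assumed in [6]. A separate argument deduces it from the closeness of the priors, under the spectral convergence condition of [6].

## 2 Related Work

The FaBP matrix has been reached by three routes, which we review in turn.

*Series expansions.* Koutra et al. [6, Lemmas 7–11] rewrite BP in odds ratios with a "blending function". They expand the ratios, that function, a logarithm and a quotient, and then solve for the two messages on an edge. This approach was extended to several classes [5], to heterogeneous networks [3], and to general pairwise models [4]. We treat only the two-class setting of [6].

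*Linear response.* Two-class BP is the cavity method for the Ising model. One can write it with $\tanh$ and $\operatorname{artanh}$, differentiate at the neutral fixed point, and convert the resulting system on directed edges into one on nodes; see [10, Sections 2.2–2.3]. The work closest to ours is by Ricci-Tersenghi [8]. His equations (11)–(12) are the two fractions that we use on an edge. He inverts them by solving a quadratic, substitutes the root into the $\tanh$ equation, and differentiates. The result, his equation (25), is the FaBP matrix.

*Bethe free energy.* The same matrix is the node part of the Hessian of the Bethe free energy at the neutral point [12], and is known as the Bethe Hessian [9]. A compact recent account is [11, Section 2.1].

Our other ingredients also have precedents. Merging evidence one branch at a time with rational identities is familiar from reconstruction on trees [1]. Dominating BP by a linear non-backtracking recursion, as in Section 4, is the idea behind the convergence criterion of Mooij and Kappen [7]. Rigorous estimates for a linearization of BP appear in [2], for 3-coloring.

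*Summary:* Table 1 compares the routes. The combination of beliefs that we form on an edge is the one in [6, Lemma 11], and the fractions we apply it to are in [8]. Our contribution is to apply it to them exactly and compare the result with a telescoping sum. This removes the expansions, the derivatives and the quadratic.

**Table 1:** Routes to the FaBP matrix.

| Route | Tools | Outcome |
|---|---|---|
| Series expansions [6] | odds ratios, logarithms, Maclaurin series | first-order terms |
| Linear response [8, 10] | hyperbolic functions, differentiation | a derivative |
| Bethe free energy [9, 12] | entropies, second derivatives | a Hessian |
| This paper | one fraction, one telescoping sum | exact residual, explicit bound |

## 3 Theorems and Correspondences

Throughout, the graph is finite, simple and undirected, and there are two classes, "+" and "−". Every edge has potential $h$ for equal classes and $1-h$ for different ones. We take $0<h<1$, since the FaBP coefficients are undefined at the endpoints. A *solution* of BP is a fixed point of its update equations, with messages normalized to sum to 1 (Appendix A). Table 2 lists the symbols, which mostly follow [6].

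**Table 2:** Symbols and definitions.

| Symbol | Definition |
|---|---|
| $\mathbf A,\ \mathbf D,\ \mathbf I$ | adjacency, degree and identity matrices |
| $N(i)$ | set of neighbors of node $i$ |
| $\phi_h(i),\ b_h(i)$ | prior and final belief that $i$ is "+", minus $1/2$ |
| $m_h(j,i)$ | "+" entry of the message from $j$ to $i$, minus $1/2$ |
| $h_h$ | $h-1/2$ |
| $\lVert\cdot\rVert$ | maximum norm of a vector, or the induced matrix norm |

We measure the distance of a solution from the half-point by the largest total evidence at a node:

$$\delta=\max_i\Big(|\phi_h(i)|+\sum_{j\in N(i)}|m_h(j,i)|\Big).\tag{1}$$

**Theorem 1 (FaBP).** *Let*

$$\mathbf M=\mathbf I+a\mathbf D-c'\mathbf A,\qquad a=\frac{4h_h^2}{1-4h_h^2},\qquad c'=\frac{2h_h}{1-4h_h^2}.\tag{2}$$

*Every solution of BP satisfies $\mathbf M\mathbf b_h=\boldsymbol\phi_h+\mathbf r$, where at every node $i$*

$$|r_i|\le\frac{4\delta^2}{1-2|h_h|}\sum_{j\in N(i)}|m_h(j,i)|\le\frac{4\delta^3}{1-2|h_h|}.\tag{3}$$

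*In particular, if $\mathbf M$ is invertible, then $\mathbf b_h$ is within $4\lVert\mathbf M^{-1}\rVert\delta^3/(1-2|h_h|)$ of the FaBP solution $\mathbf M^{-1}\boldsymbol\phi_h$ in every coordinate.*

*Proof.* Up to explicit factors close to 1, the quantity $c'b_h(j)-ab_h(i)$ is the message from $j$ to $i$, and each incoming message adds its own value to the belief of $i$. Appendix A sets up the notation, and Appendix B gives the complete calculation. □

This is Theorem 1 of [6], with the word "approximated" quantified. The derivation there takes the priors, messages, beliefs and $h$ to be near $1/2$, and discards higher-order terms. Inequality (3) shows that these terms are negligible as soon as the priors and messages are near $1/2$. It covers homophily and heterophily alike, and its constant does not depend on the graph.

The same two identities also give an exact correspondence: BP is FaBP on a reweighted graph.

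**Corollary 1 (BP–FaBP correspondence).** *For every solution of BP there is a nonnegative matrix $\tilde{\mathbf A}$ with $|\tilde A_{ij}-A_{ij}|\le12\delta^2A_{ij}$ such that*

$$[\mathbf I+a\tilde{\mathbf D}-c'\tilde{\mathbf A}]\,\mathbf b_h=\boldsymbol\phi_h,\tag{4}$$

*where $\tilde{\mathbf D}$ is the diagonal matrix of the row sums of $\tilde{\mathbf A}$.*

*Proof.* The weights are written out in Appendix B. □

The weights depend on the solution and need not be symmetric, so (4) describes BP but does not compute it.

### 3.1 Arithmetic Examples

*The exponent 3 cannot be improved.* Take a single edge with $h=3/4$, so that $a=1/3$ and $c'=2/3$. Give both nodes the prior $\phi_h=t>0$. Then $m_h=t/2$ and $\delta=3t/2$. FaBP returns $3t/2$ at both nodes, while BP returns $(3t/2)/(1+2t^2)$. The residual is $-2t^3/(1+2t^2)$, and the first bound in (3) is $9t^3$.

*Small priors alone are not enough.* Take the complete graph on four nodes, with $h=13/16$ and $\boldsymbol\phi_h=\mathbf 0$. The eigenvalues of $\mathbf M$ are $-2/13$ and $154/39$, so FaBP returns $\mathbf 0$. However, setting every message to $(3/4,1/4)$ gives a solution of BP with $b_h=13/28$ at every node. A statement about all solutions must therefore involve the messages, as Theorem 1 does, or restrict $h$, as the next section does.

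## 4 Analysis of the Error

This section goes beyond the theorem of [6] and is not used in its proof. We give two sufficient conditions under which $\mathbf M$ is invertible and every solution of BP satisfies

$$\delta\le K\lVert\boldsymbol\phi_h\rVert,\qquad \lVert\mathbf b_h-\mathbf M^{-1}\boldsymbol\phi_h\rVert\le\frac{4K^4}{1-2|h_h|}\,\lVert\boldsymbol\phi_h\rVert^3,\tag{5}$$

where $K$ depends only on the graph and on $h$.

Write $\mathbf W=c'\mathbf A-a\mathbf D$, and let $\lambda(\mathbf W)$ be its spectral radius. FaBP inverts $\mathbf M=\mathbf I-\mathbf W$ by the series $\sum_k\mathbf W^k$, which converges exactly when $\lambda(\mathbf W)<1$.

**Lemma 1 (Largest eigenvalue).** *If $\lambda(\mathbf W)<1$, then $\mathbf M$ and $\mathbf M_+=\mathbf I+a\mathbf D-|c'|\mathbf A$ are invertible, and (5) holds with $K=\lVert\mathbf M_+^{-1}\rVert$.*

*Proof.* We dominate the messages by a positive solution of a linear recursion. The details are in Appendix C. □

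**Lemma 2 (Largest degree).** *Let $\Delta$ be the largest degree. If $2|h_h|\Delta<1$, then $\mathbf M$ is invertible, and (5) holds with $K=1/(1-2|h_h|\Delta)$.*

*Proof.* Each edge shrinks the evidence by the factor $2|h_h|$, and $\mathbf M$ is diagonally dominant. The details are in Appendix C. □

The 1-norm and Frobenius conditions of [6] both ensure $\lambda(\mathbf W)<1$, so Lemma 1 covers both. Under either lemma, BP and FaBP assign the same class to every node whose FaBP score exceeds the error bound in (5) in absolute value.

## 5 Conclusions

Why does a linear system track two-class BP near the half-point? Bayes' rule for two classes is addition followed by a normalization, and the two ends of an edge share the same normalizer. From this we obtained:

- *Proof*: a derivation of the FaBP theorem from two exact identities, for all $0<h<1$ (Theorem 1).
- *Residual*: a bound of optimal order in $\delta$, and an exact description of BP as reweighted FaBP (Theorem 1 and Corollary 1).
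- *Error*: a cubic bound in the priors alone, when $\lambda(\mathbf W)<1$ or $2|h_h|\Delta<1$ (Lemmas 1 and 2).

A natural next step is to look for equally short proofs of the multi-class linearizations [3, 4, 5].

## References

[1] C. Borgs, J. Chayes, E. Mossel, and S. Roch. The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. In *FOCS*, 2006.

[2] A. Coja-Oghlan, E. Mossel, and D. Vilenchik. A spectral approach to analyzing belief propagation for 3-coloring. arXiv:0712.0171, 2007.

[3] D. Eswaran, S. Günnemann, C. Faloutsos, D. Makhija, and M. Kumar. ZooBP: Belief propagation for heterogeneous networks. *PVLDB*, 10(5):625–636, 2017.

[4] W. Gatterbauer. The linearization of belief propagation on pairwise Markov random fields. In *AAAI*, 2017. arXiv:1502.04956.

[5] W. Gatterbauer, S. Günnemann, D. Koutra, and C. Faloutsos. Linearized and single-pass belief propagation. *PVLDB*, 8(5):581–592, 2015.

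[6] D. Koutra, T.-Y. Ke, U Kang, D. H. Chau, H.-K. K. Pao, and C. Faloutsos. Unifying guilt-by-association approaches: Theorems and fast algorithms. In *ECML PKDD*, pages 245–260, 2011.

[7] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53(12), 2007. arXiv:cs/0504030.

[8] F. Ricci-Tersenghi. The Bethe approximation for solving the inverse Ising problem: a comparison with other inference methods. *Journal of Statistical Mechanics*, 2012. arXiv:1112.4814.

[9] A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. In *NIPS*, 2014.

[10] A. Saade, F. Krzakala, and L. Zdeborová. Spectral bounds for the Ising ferromagnet on an arbitrary given graph. arXiv:1609.08269, 2016.

[11] Y. Watanabe. Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

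[12] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *NIPS*, 2009. arXiv:1002.3307.

[13] J. Yedidia, W. Freeman, and Y. Weiss. Understanding belief propagation and its generalizations. In *Exploring Artificial Intelligence in the New Millennium*, 2003.

## Appendix A: Preliminaries – The BP Equations

A solution of BP consists of distributions $m_{ij}$ and $b_i$ on $\{+,-\}$ that satisfy [13]

$$m_{ij}(y)\propto\sum_x\psi(x,y)\,\phi_i(x)\prod_{k\in N(i)\setminus j}m_{ki}(x),\qquad b_i(x)\propto\phi_i(x)\prod_{k\in N(i)}m_{ki}(x).\tag{6}$$

Here $\phi_i$ is the prior of node $i$, and $\psi(x,y)$ is $h$ if $x=y$ and $1-h$ otherwise.

Say that the distribution $\big(\frac{1+u}2,\frac{1-u}2\big)$ has *bias* $u\in[-1,1]$. The priors, beliefs and messages have biases $f_i=2\phi_h(i)$, $\mu_i=2b_h(i)$ and $s_{ij}=2m_h(i,j)$. Passing a distribution through $\psi$ multiplies its bias by $\theta=2h-1=2h_h$. The normalized product of two distributions with biases $u$ and $v$ has bias

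$$u\oplus v=\frac{u+v}{1+uv}.\tag{7}$$

A *partial belief* of $i$ is the normalized product of its prior with some of its incoming messages. Let $p_{ij}$ be the bias of the partial belief of $i$ that omits only the message from $j$. Then (6) gives

$$s_{ij}=\theta p_{ij},\qquad \mu_i=p_{ij}\oplus\theta p_{ji}.\tag{8}$$

All message biases have magnitude at most $|\theta|<1$, so no denominator below vanishes.

Finally, for $|u|\le1$ and $|v|<1$,

$$|u\oplus v|=\left|\frac{1-v^2}{1-u^2v^2}\,u+\frac{1-u^2}{1-u^2v^2}\,v\right|\le|u|+|v|,\tag{9}$$

because both coefficients lie in $[0,1]$. By (1), the bias of every partial belief therefore has magnitude at most $2\delta$.

## Appendix B: Proofs of Section 3 (Theorems)

**Proof of Theorem 1.** Note that $c'=\theta/(1-\theta^2)$ and $a=\theta c'$. Fix a node $i$, and name its neighbors $1,\dots,d$.

*The edge identity.* By (8), $\mu_i$ and $\mu_j$ are fractions with the common denominator $1+z_j$, where $z_j=\theta p_{ij}p_{ji}$. Hence

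$$c'\mu_j-a\mu_i=c'\,\frac{(p_{ji}+\theta p_{ij})-\theta(p_{ij}+\theta p_{ji})}{1+z_j}=\frac{s_{ji}}{1+z_j}.\tag{10}$$

*The node identity.* Let $i$ read its messages one at a time: put $u_0=f_i$ and $u_j=u_{j-1}\oplus s_{ji}$, so that $u_d=\mu_i$. Clearing the denominator in (7) gives $u_j-u_{j-1}=s_{ji}(1-u_{j-1}u_j)$. Summing over $j$,

$$\mu_i-f_i=\sum_{j=1}^d s_{ji}\,(1-u_{j-1}u_j).\tag{11}$$

*Their difference.* Subtract (10), summed over $j$, from (11):

$$2r_i=(1+ad)\mu_i-c'\sum_{j=1}^d\mu_j-f_i=\sum_{j=1}^d s_{ji}\left[\frac{z_j}{1+z_j}-u_{j-1}u_j\right].\tag{12}$$

All the $u$'s and $p$'s are biases of partial beliefs. Thus $|u_{j-1}u_j|\le4\delta^2$, $|z_j|\le4|\theta|\delta^2$, and $1+z_j\ge1-|\theta|$. Each bracket in (12) therefore has magnitude at most

$$\frac{4|\theta|\delta^2}{1-|\theta|}+4\delta^2=\frac{4\delta^2}{1-|\theta|}.$$

Since $s_{ji}=2m_h(j,i)$, this gives (3). The last claim follows from $\mathbf b_h-\mathbf M^{-1}\boldsymbol\phi_h=\mathbf M^{-1}\mathbf r$. □

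**Proof of Corollary 1.** With the notation above, set $\tilde A_{ij}=(1+z_j)(1-u_{j-1}u_j)\ge0$ for $j\in N(i)$, and $\tilde A_{ij}=0$ otherwise. Using (10) to replace $s_{ji}$ in (11) gives

$$\mu_i-f_i=\sum_j\tilde A_{ij}\,(c'\mu_j-a\mu_i).$$

After halving, this is row $i$ of (4). For $j\in N(i)$ we have $|\tilde A_{ij}-1|\le|z_j|+2|u_{j-1}u_j|\le12\delta^2$. □

## Appendix C: Proofs of Section 4 (Error)

Write $\tau=|\theta|$ and $c=|c'|=\tau/(1-\tau^2)$, so that $a=\tau c$. By Theorem 1, it suffices to prove $\lVert\mathbf M^{-1}\rVert\le K$ and $\delta\le K\lVert\boldsymbol\phi_h\rVert$. Both are immediate if $\tau=0$ or the graph has no edges, so we exclude these cases. From (8) and (9),

$$|m_h(i,j)|\le\tau\Big(|\phi_h(i)|+\sum_{k\in N(i)\setminus j}|m_h(k,i)|\Big).\tag{13}$$

Inequalities and absolute values of vectors are taken entrywise.

**Proof of Lemma 1.** *The inverse.* Since $\mathbf W$ is symmetric and $\lambda(\mathbf W)<1$, both $\mathbf M=\mathbf I-\mathbf W$ and $\mathbf I+\mathbf W$ are positive definite. The matrix $\mathbf M_+$ equals $\mathbf I-\mathbf W$ if $\theta>0$, and $\mathbf I+\mathbf W+2a\mathbf D$ if $\theta<0$. So it is positive definite too.

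Its off-diagonal entries are nonpositive, and a standard argument shows that its inverse is nonnegative. Suppose that $\mathbf M_+\mathbf x\ge\mathbf 0$, and split $\mathbf x=\mathbf x^+-\mathbf x^-$ into its positive and negative parts. These have disjoint supports, so

$$0\le(\mathbf x^-)^T\mathbf M_+\mathbf x\le-(\mathbf x^-)^T\mathbf M_+\mathbf x^-,$$

which forces $\mathbf x^-=\mathbf 0$.

Consequently $\mathbf y=\mathbf M_+^{-1}\mathbf 1$ is nonnegative, and $K=\max_iy_i$. For any $\mathbf x$, the triangle inequality gives $\mathbf M_+|\mathbf x|\le|\mathbf M\mathbf x|$. Hence $|\mathbf x|\le\lVert\mathbf M\mathbf x\rVert\,\mathbf y$, and so $\lVert\mathbf M^{-1}\rVert\le K$.

*The messages.* For each directed edge put $g_{ij}=c(y_i-\tau y_j)$. Then $g_{ij}+\tau g_{ji}=\tau y_i$, while $\mathbf M_+\mathbf y=\mathbf 1$ reads $y_i=1+\sum_{k\in N(i)}g_{ki}$. Together these give

$$g_{ij}=\tau\Big(1+\sum_{k\in N(i)\setminus j}g_{ki}\Big).\tag{14}$$

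Every $g_{ij}$ is positive. Otherwise, among the directed edges with $g_{ij}\le0$, choose one with $y_i$ smallest. By (14), some $g_{ki}$ is negative. This means $y_k<\tau y_i\le y_i$, which contradicts the choice.

Let $t=\max|m_h(i,j)|/g_{ij}$, taken over all directed edges. At an edge attaining the maximum, (13) and (14) give

$$t\,g_{ij}\le\tau\Big(\lVert\boldsymbol\phi_h\rVert+t\sum_{k\in N(i)\setminus j}g_{ki}\Big)=t\,g_{ij}+\tau\big(\lVert\boldsymbol\phi_h\rVert-t\big).$$

Thus $t\le\lVert\boldsymbol\phi_h\rVert$, and

$$\delta\le\lVert\boldsymbol\phi_h\rVert\max_i\Big(1+\sum_{k\in N(i)}g_{ki}\Big)=K\lVert\boldsymbol\phi_h\rVert.\qquad\square$$

**Proof of Lemma 2.** By (13), every message has $|m_h(i,j)|\le\tau\delta$. Hence $\delta\le\lVert\boldsymbol\phi_h\rVert+\tau\Delta\delta$, that is, $\delta\le K\lVert\boldsymbol\phi_h\rVert$.

For any $\mathbf x$, choose $i$ with $|x_i|=\lVert\mathbf x\rVert$. Since $c-a=\tau/(1+\tau)\le\tau$,

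$$|(\mathbf M\mathbf x)_i|\ge\big(1-(c-a)D_{ii}\big)\lVert\mathbf x\rVert\ge(1-\tau\Delta)\lVert\mathbf x\rVert.$$

So $\mathbf M$ is invertible and $\lVert\mathbf M^{-1}\rVert\le K$. □
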